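# A sharp error bound for centering on the fly in Gaussian ICAR regression with known variances and centered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without data, the one-at-a-time Gibbs sampler with centering on the fly is known to reproduce the sum-zero constrained intrinsic conditional autoregressive (ICAR) prior. We ask how wrong the same sampler can be once there are data. We consider Gaussian regression with ICAR random effects, independent errors of equal variance, known variance parameters and a flat prior on the coefficients. The response and covariates are centered in place of fitting an intercept. We show that the limiting distribution of the sampler is never the posterior distribution, but that the total variation distance between these two joint distributions is always less than $2\{\Phi(\sqrt{2\log 2})-\Phi(\sqrt{\log 2})\}\approx 0.166$. The bound holds for every connected neighborhood graph, every order of visiting the regions and all values of the variances, and the constant is best possible. We also bound the error in terms of the visiting order, and we give a sharp bound on the covariance error when an intercept is updated by a separate stationary chain with summable autocovariances.

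*Key words and phrases.* Areal data, Gauss–Seidel iteration, ICAR models, sum-zero constraint, total variation distance.

## 1 Introduction

Spatial random effects for areal data are often given an intrinsic conditional autoregressive (ICAR) prior (Besag, York and Mollié, 1991) and constrained to sum to zero. A common way to impose the constraint is *centering on the fly*: the effects are updated one at a time as if there were no constraint, and their average is then subtracted. Ferreira (2019) showed that, when applied to the prior alone, this algorithm converges to the singular Gaussian distribution that Keefe, Ferreira and Franck (2018) proposed as the sum-zero constrained ICAR model.

That result relies on the invariance of the ICAR density under adding a constant to all effects, as do related results for improper posteriors (Gelfand and Sahu, 1999). A likelihood destroys this invariance. If the model has an intercept with a flat prior, drawn from its full conditional right after each centering, then the algorithm is still exact, by the reasoning used for parameter expansion (Liu and Wu, 1999). Otherwise there is no such guarantee. The NIMBLE documentation, for instance, warns that centering is not the same as sampling under the constraint (NIMBLE Development Team, 2026), and exact alternatives exist (Rue and Held, 2005, Bolin and Wallin, 2021). However, we know of no bound on the error that centering causes.

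It is not clear that a uniform bound should exist. Each centering disturbs only one direction, but later iterations spread the disturbance over other directions, and disturbances accumulate when the chain is slow. Perturbation bounds for Markov chains require control of the convergence rate or of spatial mixing (Rudolf and Schweizer, 2018, Lin, Smith and Zhao, 2026), and neither is uniform over ICAR models.

Here we find the exact worst case for the Gaussian regression model of Keefe, Ferreira and Franck (2019) with known variances. Under the constrained prior, one may center the response and the covariates and drop the intercept without changing the posterior of the remaining parameters. We show that centering on the fly then gives the correct posterior mean but never the correct covariance matrix. Nevertheless, no posterior probability is wrong by as much as $0.16606\ldots$, whatever the number of regions, and no smaller constant will do. The visiting order also matters. On a square lattice without covariates, at fixed variances, the error vanishes as the lattice grows under the row-by-row order but not under the checkerboard order. Finally, updating an intercept by an autocorrelated chain with the correct stationary distribution can inflate posterior variances, and we find the worst inflation when the autocorrelations are nonnegative and summable.

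We start from the standard correspondence between Gaussian Gibbs samplers and Gauss–Seidel iterations (Goodman and Sokal, 1989, Roberts and Sahu, 1997, Fox and Parker, 2017). Johnson, Saunderson and Willsky (2013) used it to study a different inexact sampler. Our main step is to show that the relative variance deficits satisfy a matrix inequality in which the graph, the order and the covariates no longer appear. Its proof uses a special case of the fact that the Hardy averaging operator minus the identity is an isometry (Brown, Halmos and Shields, 1965). To exploit the inequality, we adapt the rank-one argument that produces the Calogero–Moser matrix (Moser, 1975, Kazhdan, Kostant and Sternberg, 1978).

Section 2 describes the model. Section 3 states the algorithm and writes it as a vector autoregression. Section 4 contains the theorems and derives them from seven lemmas. Section 5 discusses the assumptions, and the Appendix proves the lemmas.

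## 2 Regression model with intrinsic conditional autoregressive effects

There are $n\ge2$ regions, with weights $g_{ij}=g_{ji}\ge0$ and $g_{ii}=0$. We assume that the graph formed by the positive weights is connected. The regions are numbered in the order in which the sampler visits them, and this order is arbitrary. Put $h_i=\sum_jg_{ij}$ and $D=\operatorname{diag}(h_1,\dots,h_n)$, and let $L$ be the strictly lower triangular part of $(g_{ij})$. The matrix $H=D-L-L'$ is positive semidefinite, and its null space is spanned by the vector of ones $\mathbf 1$. Let $P=I-n^{-1}\mathbf 1\mathbf 1'$.

The model is

$$y\mid\mu,\beta,\phi\sim\mathcal N(\mu\mathbf 1+X\beta+\phi,\;w^{-1}I),\qquad\phi\sim\mathcal N(0,\tau^{-1}H^+),\tag{1}$$

where $H^+$ is the Moore–Penrose inverse and the precisions $\tau,w>0$ are known. The $n\times p$ matrix $X$ has full column rank and satisfies $X'\mathbf 1=0$, and $\beta$ has a flat prior. We allow $p=0$.

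Let $\theta=(\phi',\beta')'$. For any $v\in\mathbb R^{n+p}$, write $v^\phi$ and $v^\beta$ for the corresponding blocks. When $\mathbf 1'\phi=0$,

$$\|y-\mu\mathbf 1-X\beta-\phi\|^2=n(\bar y-\mu)^2+\|Py-X\beta-\phi\|^2.\tag{2}$$

Hence the posterior of $\theta$ is the same whether $\mu$ is fixed or has an independent prior. It is $\pi=\mathcal N(\hat\theta,\Sigma)$, where

$$\Omega=\begin{pmatrix}\tau H+wP&wX\\wX'&wX'X\end{pmatrix},\qquad\Sigma=\Omega^+,\qquad\hat\theta=w\Sigma\begin{pmatrix}Py\\X'y\end{pmatrix}.$$

Since $\theta'\Omega\theta=\tau\phi'H\phi+w\|P\phi+X\beta\|^2$, the null space of $\Omega$ is spanned by $\mathbf e=(\mathbf 1',0')'$. Thus $\Omega\Sigma=\Sigma\Omega=\Pi$, where $\Pi=\operatorname{diag}(P,I)$ is the orthogonal projection onto $\mathbf e^\perp$.

## 3 One-at-a-time posterior sampler with centering on the fly

Let $\mu_t$ be the value of the intercept used in iteration $t$. Our main case is $\mu_t=\bar y$ for all $t$, which amounts to centering the response and omitting the intercept.

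**Algorithm 3.1.** *Start from a fixed $\theta_0$ with $\mathbf 1'\phi_0=0$. For $t=1,2,\dots$, do the following.*

1. *For $i=1,\dots,n$ in turn, draw $\phi_{ti}^*$ from*
$$\mathcal N\left(\frac{w\{y_i-\mu_t-(X\beta_{t-1})_i\}+\tau\sum_{j<i}g_{ij}\phi^*_{tj}+\tau\sum_{j>i}g_{ij}\phi_{t-1,j}}{w+\tau h_i},\ \frac1{w+\tau h_i}\right).$$
2. *Set $\phi_t=P\phi_t^*$.*
3. *Draw $\beta_t$ from $\mathcal N\big((X'X)^{-1}X'(y-\phi_t),\,(wX'X)^{-1}\big)$.*

To put the algorithm in matrix form, define

$$\Lambda=\begin{pmatrix}wI+\tau D&0\\0&wX'X\end{pmatrix},\qquad T=\begin{pmatrix}\tau L&0\\-wX'&0\end{pmatrix},\qquad m=\sqrt{w/n}\;\mathbf e,$$

and let $M=\Lambda-T$ and $N=T'+mm'$. The matrix $M$ is invertible, and

$$M-N=\Omega,\qquad M+M'-\Omega=\Lambda+mm'.\tag{3}$$

Moreover, $M\mathbf e=(c_1,\dots,c_n,0,\dots,0)'$, where

$$c_i=w+\tau\sum_{j>i}g_{ij}.$$

Let $\theta_t^*$ have blocks $\phi_t^*$ and $\beta_t$, and put $\xi_t=\sqrt{nw}\,(\bar y-\mu_t)$. Because $m'\theta_{t-1}=0$ and $X'\phi_t=X'\phi_t^*$, Steps 1 and 3 say that

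$$M\theta_t^*=N\theta_{t-1}+\Omega\hat\theta+\xi_tm+\Lambda^{1/2}\epsilon_t,$$

where the $\epsilon_t$ are independent $\mathcal N(0,I)$ vectors. Step 2 says that $\theta_t=\Pi\theta_t^*$. Therefore, with $B=\Pi M^{-1}$ and $A=BN=\Pi-B\Omega$,

$$\theta_t-\hat\theta=A(\theta_{t-1}-\hat\theta)+B(\xi_tm+\Lambda^{1/2}\epsilon_t).\tag{4}$$

We will see that (4) has limit $\pi$ when the $\xi_t$ are standard normal and independent of each other and of the $\epsilon_t$. With $\mu_t=\bar y$, this one source of noise is missing. Its accumulated effect is described by

$$u_k=A^{k-1}Bm,\qquad Z=\sum_{k\ge1}u_ku_k',\qquad\Delta=\Omega^{1/2}Z\,\Omega^{1/2}.$$

The series converges by Lemma 4.1 below. We denote the positive eigenvalues of $\Delta$ by $\delta_1\ge\dots\ge\delta_r$.

## 4 Limiting distribution and its distance from the posterior

We write $\|\nu-\pi\|_{\rm TV}=\sup_E|\nu(E)-\pi(E)|$, use $\preceq$ for the positive semidefinite order, and let $\Phi$ be the standard normal distribution function. We measure the relative error of a covariance matrix $V$ by the Frobenius norm

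$$\operatorname{err}(V)=\|\Omega^{1/2}(V-\Sigma)\Omega^{1/2}\|_F.$$

Finally, let

$$a=\frac1n\sum_{i=1}^n\frac w{w+\tau h_i}<1.$$

**Theorem 4.1.** *In model (1), run Algorithm 3.1 with $\mu_t=\bar y$. Then $\theta_t$ converges in distribution to $\nu=\mathcal N(\hat\theta,V)$, where $V=\Sigma-Z$, and the following hold.*

*(a) $V\ne\Sigma$, and $(1+a)^{-1}\Sigma\preceq V\preceq\Sigma$.*

*(b) The total variation distance satisfies*
$$\|\nu-\pi\|_{\rm TV}<2\left\{\Phi\big(\sqrt{2\log2}\big)-\Phi\big(\sqrt{\log2}\big)\right\}=0.16606\ldots.$$
*In addition, $\operatorname{KL}(\nu\,\|\,\pi)\le\frac12\log2-\frac14$ and $\operatorname{err}(V)\le\frac12$.*

*(c) None of the three constants in (b) can be reduced, even if there are no covariates, all weights are 0 or 1, and the most favorable visiting order is used.*

The constants in (b) are those for the pair $\mathcal N(0,\frac12)$ and $\mathcal N(0,1)$. Thus, by these measures, the error in the whole joint distribution is no worse than halving the variance of a single coordinate.

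The next theorem describes the role of the visiting order. Let $\bar c$ be the average of the $c_i$, and put

$$\gamma=\frac1n\sum_{i=1}^n\frac w{c_i}-\frac w{\bar c}=\frac1n\sum_{i=1}^n\frac w{c_i}\Big(1-\frac{c_i}{\bar c}\Big)^2.$$

Since $c_n=w<c_1$, we have $\gamma>0$.

**Theorem 4.2.** *In the setting of Theorem 4.1, $\|\nu-\pi\|_{\rm TV}\le0.34\,\gamma$. If $p=0$, then also*
$$\|\nu-\pi\|_{\rm TV}\ge\frac{0.23\,\gamma}{(1+2\tau\max_ih_i/w)^2}.$$

For example, take a $k\times k$ lattice with unit weights between nearest neighbors, no covariates, and $\tau/w$ fixed. The error then has the same order as the empirical variance, over regions, of the number of neighbors visited later. In the row-by-row order this number is 2 at all but $2k-1$ regions, so the error is of exact order $1/k$. In the checkerboard order used for parallel updating (Brown, McMahan and Watson Self, 2021), it is 0 at about half the regions and 4 at almost all the others, so the error stays bounded away from zero.

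Our last theorem lets the intercept vary.

**Theorem 4.3.** *In model (1), run Algorithm 3.1 with a sequence $(\xi_t)$ that is independent of $(\epsilon_t)$ and has mean zero and autocovariances $E(\xi_t\xi_{t+k})=\rho_k$. Assume that*
$$s_\rho=\tfrac12|\rho_0-1|+\sum_{k\ge1}|\rho_k|<\infty.$$

*(a) The mean of $\theta_t$ converges to $\hat\theta$, and its covariance matrix converges to a matrix $V_\rho$ with $\operatorname{err}(V_\rho)\le s_\rho\min(1,2\gamma)$.*

*(b) Fix such a sequence with $\rho_0=1$ and all $\rho_k\ge0$. Over all models (1) and all linear functions of $\theta$ with positive posterior variance, the supremum of the ratio of limiting variance to posterior variance is $1+s_\rho$. The supremum of $\operatorname{err}(V_\rho)$ is $s_\rho$.*

By (2), under a flat prior the full conditional of $\mu$ is $\mathcal N(\bar y,(nw)^{-1})$ whenever $\phi$ is centered. A random walk Metropolis update of $\mu$ between iterations therefore evolves independently of $\theta_t$. If it starts in equilibrium and has summable autocorrelations, Theorem 4.3 applies with $\rho_0=1$. Exact draws of $\mu$ give $s_\rho=0$, which is the known exact case mentioned in the Introduction.

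The proofs use two standard facts and seven lemmas.

**Auxiliary Fact 4.1 (Reinsel, 1997).** *If $A$ has spectral radius less than one, then $V=\sum_{k\ge0}A^kW(A')^k$ is the unique solution of $V=AVA'+W$. The recursion $x_t=Ax_{t-1}+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,W)$, has limiting distribution $\mathcal N(0,V)$.*

For $0<\delta<1$, let $d(\delta)$ be the total variation distance between $\mathcal N(0,1-\delta)$ and $\mathcal N(0,1)$. For numbers $\delta_1,\dots,\delta_r$ in $(0,1)$, let $\nu_\delta=\bigotimes_i\mathcal N(0,1-\delta_i)$, and let $\nu_0$ be the standard normal distribution on $\mathbb R^r$.

**Auxiliary Fact 4.2.** *The Kullback–Leibler and chi-square divergences of $\nu_\delta$ from $\nu_0$ are*
$$\operatorname{KL}=\tfrac12\sum_i\{-\log(1-\delta_i)-\delta_i\},\qquad\chi^2=\prod_i(1-\delta_i^2)^{-1/2}-1.$$
*The total variation distance is at least $\max_id(\delta_i)$, at most $\sum_id(\delta_i)$, and at most $\frac12\sqrt{\chi^2}$.*

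The lemmas are proved in the Appendix.

**Lemma 4.1.** *The spectral radius of $A$ is less than one, and $\Sigma=A\Sigma A'+B(\Lambda+mm')B'$.*

**Lemma 4.2.** *The positive eigenvalues of $\Delta$ are distinct, and each is at most $a/(1+a)<\frac12$.*

**Lemma 4.3.** *The positive eigenvalues of $\Delta$ satisfy*
$$\left[\frac1{\delta_i+\delta_j}\right]_{i,j=1}^r\preceq\left[\frac1{(\delta_i+\delta_j)^2}\right]_{i,j=1}^r.\tag{5}$$

**Lemma 4.4.** *Any distinct positive numbers $\delta_1,\dots,\delta_r$ that satisfy (5) also satisfy*
$$\sum_{i=1}^r\delta_i^2(1-\delta_i)\le\frac18.\tag{6}$$

**Lemma 4.5.** *For $0<\delta\le\frac12$, we have $0.23\,\delta\le d(\delta)\le0.34\,\delta$. The value $d(\frac12)$ is the total variation constant in Theorem 4.1. If $\frac12>\delta_1\ge\dots\ge\delta_r>0$ satisfy (6), then $\|\nu_\delta-\nu_0\|_{\rm TV}<d(\frac12)$.*

**Lemma 4.6.** *We have $0<\operatorname{tr}\Delta\le\gamma$. If $p=0$, then $\delta_1\ge\gamma/(1+2\tau\max_ih_i/w)^2$.*

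**Lemma 4.7.** *Let $p=0$ and $w=1$, and fix $\tau>0$. Take a complete graph on $J^2$ vertices, attach $J$ leaves to each vertex, give every edge weight one, and number the vertices in any way. As $J\to\infty$, we have $\delta_1\to1/(2+\tau)$. Moreover, there are unit vectors $x\perp\mathbf e$, depending on $J$, such that $(x'\Omega^{1/2}u_k)_{k\ge1}$ converges in $\ell^2$ to $(\sqrt\tau\,(1+\tau)^{-k})_{k\ge1}$.*

Lemmas 4.2 to 4.5 give the universal bounds, Lemma 4.6 gives the dependence on the order, and Lemma 4.7 gives sharpness.

**Proof of Theorem 4.1.** Put $\xi_t=0$ in (4). By Lemma 4.1 and Auxiliary Fact 4.1, the limit is Gaussian with mean $\hat\theta$ and covariance

$$\sum_{k\ge0}A^kB\Lambda B'(A')^k=\Sigma-Z.$$

Since $Z=\Sigma^{1/2}\Delta\Sigma^{1/2}$, part (a) follows from Lemmas 4.2 and 4.6.

Express $\Omega^{1/2}(\theta-\hat\theta)$ in an orthonormal basis of $\mathbf e^\perp$ consisting of eigenvectors of $\Delta$. Under $\pi$ the coordinates are independent standard normal. Under $\nu$ they are independent centered normal, with variances $1-\delta_1,\dots,1-\delta_r,1,\dots,1$. Hence the divergences between $\nu$ and $\pi$ equal those between $\nu_\delta$ and $\nu_0$.

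Lemmas 4.2, 4.3 and 4.4 give (6), and Lemma 4.5 then gives the total variation bound. Since each $\delta_i<\frac12$, (6) also gives

$$\operatorname{err}(V)^2=\sum_i\delta_i^2\le\frac14.\tag{7}$$

The function $\{-\log(1-\delta)-\delta\}/\delta^2$ is increasing, so

$$\operatorname{KL}(\nu\,\|\,\pi)\le(2\log2-1)\sum_i\delta_i^2\le\tfrac12\log2-\tfrac14.$$

This proves (b).

The three quantities in (b) are at least $d(\delta_1)$, $\frac12\{-\log(1-\delta_1)-\delta_1\}$ and $\delta_1$, respectively. In Lemma 4.7, let $J\to\infty$ and then $\tau\to0$. Then $\delta_1\to\frac12$ for any choice of orders, which proves (c). □

**Proof of Theorem 4.2.** Auxiliary Fact 4.2 and Lemma 4.5 give $0.23\,\delta_1\le\|\nu-\pi\|_{\rm TV}\le0.34\operatorname{tr}\Delta$. Now apply Lemma 4.6. □

**Proof of Theorem 4.3.** Iterating (4) shows that the intercept contributes $\sum_{k=1}^t\xi_{t+1-k}u_k$ to $\theta_t$. This term has mean zero and is independent of the rest, and the $u_k$ decay geometrically. Hence the mean converges to $\hat\theta$ and the covariance converges to

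$$V_\rho=\Sigma+\sum_{j,k\ge1}R_{jk}u_ju_k',\qquad R_{jk}=\rho_{|j-k|}-1_{\{j=k\}}.$$

The matrix $R$ is symmetric with absolute row sums at most $2s_\rho$, so its operator norm on $\ell^2$ is at most $2s_\rho$.

Let $U$ be the operator on $\ell^2$ with columns $\Omega^{1/2}u_k$. Then $UU'=\Delta$. Let $v_1,\dots,v_r$ be its right singular vectors. Using $2\delta_i\delta_j\le\delta_i^2+\delta_j^2$ and Bessel's inequality,

$$\operatorname{err}(V_\rho)^2=\|URU'\|_F^2=\sum_{i,j}\delta_i\delta_j(v_i'Rv_j)^2\le\sum_i\delta_i^2\|Rv_i\|^2\le4s_\rho^2\sum_i\delta_i^2.$$

By (7) and Lemma 4.6, $\sum_i\delta_i^2\le\min(\frac14,\gamma^2)$. This proves (a).

Each variance ratio is at most $1+\operatorname{err}(V_\rho)\le1+s_\rho$. Conversely, take the models and vectors $x$ of Lemma 4.7. The function $x'\Omega^{1/2}\theta$ has posterior variance one and limiting variance $1+x'URU'x$. As $J\to\infty$, the latter tends to

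$$1+\frac2{2+\tau}\sum_{k\ge1}\rho_k(1+\tau)^{-k}.$$

This tends to $1+s_\rho$ as $\tau\to0$, which proves both claims in (b). □

## 5 Discussion

For model (1) with centered data, centering on the fly is always inexact, but its error has a ceiling that does not depend on the map or on the speed of the chain. For instance, by Theorem 4.1(a), a central 95% interval for a linear function of $\theta$ computed from $\nu$ has true posterior probability above 83%. The error can be removed by keeping an intercept with a flat prior and drawing it exactly in each iteration, even though the intercept is irrelevant to the posterior of $\theta$.

Two assumptions of Theorem 4.1 cannot be dropped. The first is that the response is centered. If $\mu_t$ is held at a value other than $\bar y$, so that $\xi_t=\xi\ne0$, then by (4) the limiting mean moves by $\xi(I-A)^{-1}u_1$. We have $u_1\ne0$ by Lemma 4.6, so the total variation distance tends to one as $|\xi|\to\infty$.

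The second is that the error variances are equal. Take two regions with $g_{12}=1$, no covariates, a fixed intercept, and error precisions $w_1$ and $w_2$. The posterior variance of the first effect is $1/(w_1+w_2+4\tau)$. In the sampler, $\phi_{t1}=(\phi_{t1}^*-\phi_{t2}^*)/2$ is Gaussian with variance $1/\{4(w_2+\tau)\}$ given all draws before $\phi^*_{t2}$. Its density therefore stays bounded as $w_1\to\infty$, and the distance again tends to one.

Our results do not cover unknown variances or non-Gaussian observations, for which the recursion is no longer linear. Also, the extremal graphs in Lemma 4.7 are far from planar, and we do not know the best constant for planar graphs with unit weights.

## Appendix: Proofs of the lemmas

**Proof of Lemma 4.1.** Let $x$ be a possibly complex eigenvector of $A$ with eigenvalue $\lambda\ne0$. Then $x=\Pi x$, so $x^*\Omega x>0$ and $z=M^{-1}\Omega x\ne0$. Since $Ax=\Pi(x-z)$ and $\Omega x=Mz$, (3) gives

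$$|\lambda|^2x^*\Omega x=(x-z)^*\Omega(x-z)=x^*\Omega x-z^*(\Lambda+mm')z<x^*\Omega x.$$

Hence $|\lambda|<1$. Next, using $A=\Pi-B\Omega$ and $\Pi=BM=M'B'$,

$$A\Sigma A'=\Sigma-B\Pi-\Pi B'+B\Omega B'=\Sigma-B(M+M'-\Omega)B'.$$

The identity now follows from (3). □

**Proof of Lemma 4.2.** We have $Z-AZA'=Bmm'B'$ and $Z=\Pi Z\Pi=BMZM'B'$. Therefore $B(MZM'-NZN'-mm')B'=0$. The null space of $B$ is spanned by $M\mathbf e$, so the range of $B'$ is $F=\{f:f'M\mathbf e=0\}$. Substituting $N=M-\Omega$ gives

$$f'(MZ\Omega+\Omega ZM'-\Omega Z\Omega-mm')\tilde f=0\qquad\text{for all }f,\tilde f\in F.\tag{8}$$

Since $\mathbf e'M\mathbf e=\sum_ic_i>0$, we have $\mathbf e\notin F$. Thus $\Omega^{1/2}$ maps $F$ bijectively onto $\mathbf e^\perp$. Choose $f_1,\dots,f_r\in F$ so that the $\Omega^{1/2}f_i$ are orthonormal eigenvectors of $\Delta$ with eigenvalues $\delta_i$. Then $f_i'\Omega f_j=1_{\{i=j\}}$, and $Z\Omega f_j-\delta_jf_j$ is a multiple of $\mathbf e$. Put $\eta_i=m'f_i$. Because $f_i'M\mathbf e=0$, (8) becomes

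$$\delta_jf_i'Mf_j+\delta_if_j'Mf_i-\delta_i1_{\{i=j\}}=\eta_i\eta_j.\tag{9}$$

Taking $i=j$ and using (3) gives

$$\delta_i=\frac{\eta_i^2}{f_i'\Lambda f_i+\eta_i^2}.$$

In particular, $\eta_i\ne0$. If a positive eigenvalue were repeated, we could choose one of its eigenvectors with $\eta_i=0$, so the $\delta_i$ are distinct. Finally, the Cauchy–Schwarz inequality gives $\eta_i^2\le(m'\Lambda^{-1}m)\,f_i'\Lambda f_i=a\,f_i'\Lambda f_i$. Hence $\delta_i\le a/(1+a)$. □

**Proof of Lemma 4.3.** Keep the notation of the previous proof and put $t_{ij}=f_i'Tf_j$. Since $M=\Omega+T'+mm'$, equation (9) is equivalent to

$$\delta_i1_{\{i=j\}}+\delta_it_{ij}+\delta_jt_{ji}=\eta_i\eta_j(1-\delta_i-\delta_j).\tag{10}$$

For real $\lambda_1,\dots,\lambda_r$, define vector functions of $s>0$ by

$$q(s)=\sum_i\lambda_i\,\delta_is\exp(-\delta_is)f_i,\qquad\tilde q(s)=\sum_i\lambda_i(1-\delta_is)\exp(-\delta_is)f_i.$$

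Both $\delta_i\delta_js^2$ and $(1-\delta_is)(1-\delta_js)$ have integral $2\delta_i\delta_j/(\delta_i+\delta_j)^3$ against $\exp\{-(\delta_i+\delta_j)s\}\,ds$. Therefore

$$\int_0^\infty\tilde q\tilde q'\,ds=\int_0^\infty qq'\,ds.\tag{11}$$

Consider the nonnegative number

$$Q=\int_0^\infty\Big\{\tau\sum_{1\le l<k\le n}g_{kl}(q_k+\tilde q_l)^2+w\|P\tilde q^\phi-Xq^\beta\|^2\Big\}\,ds.$$

Expand the squares, and use (11) to replace $\tilde q$ by $q$ in the terms that are quadratic in $\tilde q$. Since $\operatorname{diag}(\tau D+wP,\,wX'X)=\Omega+T+T'$, this gives

$$Q=\int_0^\infty\{q'(\Omega+T+T')q+2q'T\tilde q\}\,ds=\int_0^\infty\{q'\Omega q+2q'T(q+\tilde q)\}\,ds.$$

Now $q+\tilde q=\sum_j\lambda_j\exp(-\delta_js)f_j$. Integrating, symmetrizing in $i$ and $j$, and applying (10), we obtain

$$Q=\sum_i\frac{\lambda_i^2}{4\delta_i}+2\sum_{i,j}\frac{\lambda_i\lambda_j\delta_it_{ij}}{(\delta_i+\delta_j)^2}=\sum_{i,j}(\lambda_i\eta_i)(\lambda_j\eta_j)\frac{1-\delta_i-\delta_j}{(\delta_i+\delta_j)^2}.$$

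The $\lambda_i$ are arbitrary and the $\eta_i$ are nonzero, so $Q\ge0$ proves (5). □

**Proof of Lemma 4.4.** Write (5) as $C_1\preceq C_2$, and let $G=\operatorname{diag}(\delta_1,\dots,\delta_r)$. Entrywise calculation gives

$$C_1G+GC_1=\mathbf 1\mathbf 1',\qquad C_2G+GC_2=C_1.$$

The matrix $C_1$ is positive definite, being the Gram matrix of the linearly independent functions $\exp(-\delta_is)$ on $(0,\infty)$. Choose $W$ with $W'C_1W=I$ and $W'C_2W=\operatorname{diag}(x_1,\dots,x_r)$, where $x_1\le\dots\le x_r$. By (5), $x_1\ge1$. With $S=W^{-1}GW$ and $v=W'\mathbf 1$, the two identities become

$$S_{ij}+S_{ji}=v_iv_j,\qquad x_iS_{ij}+x_jS_{ji}=1_{\{i=j\}}.$$

For $i=j$ they give $S_{ii}=1/(2x_i)$ and $v_i^2=1/x_i$. For $i\ne j$, since $v_iv_j\ne0$, they force $x_i\ne x_j$ and

$$S_{ij}=\frac{v_iv_jx_j}{x_j-x_i}=\frac{v_i}{v_j}\cdot\frac1{x_j-x_i}.$$

Put $z_i=1/(2x_i)$, so that $\frac12\ge z_1>\dots>z_r>0$. We have shown that $G$ is similar to $\operatorname{diag}(z_1,\dots,z_r)+K$, where $K$ is the antisymmetric matrix with off-diagonal entries $K_{ij}=1/(x_j-x_i)$. Taking traces of squares and cubes gives

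$$\sum_i\delta_i^2=\sum_iz_i^2-2\sum_{i<j}K_{ij}^2,\qquad\sum_i\delta_i^3=\sum_iz_i^3-3\sum_{i<j}(z_i+z_j)K_{ij}^2.\tag{12}$$

Also, for $j\ge2$,

$$K_{1j}^2\ge\frac1{(x_j-1)^2}=\frac{4z_j^2}{(1-2z_j)^2}.\tag{13}$$

Suppose first that $r\ge2$ and $z_2>\frac18$. By (13), $z_j^2-2K_{1j}^2<0$ for every $j\ge2$, and $K_{12}^2\ge\frac{64}9z_2^2$. Hence

$$\sum_i\delta_i^2\le\frac14-\frac{119}9z_2^2<\frac18,$$

which implies (6).

Otherwise, $z_j\le\frac18$ for all $j\ge2$. By (12),

$$\sum_i\delta_i^2(1-\delta_i)=\sum_iz_i^2(1-z_i)-\sum_{i<j}(2-3z_i-3z_j)K_{ij}^2,$$

and $2-3z_i-3z_j\ge\frac12-3z_j>0$ for $i<j$. For $0<z\le\frac18$,

$$(2-12z)-(1-z)(1-2z)^2=(1-8z)(1+z)+4z^3>0.$$

Together with (13), this shows that $(2-3z_1-3z_j)K_{1j}^2\ge z_j^2(1-z_j)$ for every $j\ge2$. Therefore $\sum_i\delta_i^2(1-\delta_i)\le z_1^2(1-z_1)\le\frac18$. □

**Proof of Lemma 4.5.** Let $b=b(\delta)=\{-\log(1-\delta)/\delta\}^{1/2}$. The densities of $\mathcal N(0,1-\delta)$ and $\mathcal N(0,1)$ cross at $\pm b\sqrt{1-\delta}$, so

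$$d(\delta)=2\{\Phi(b)-\Phi(b\sqrt{1-\delta})\},\qquad d'(\delta)=\frac{b\,\Phi'(b)}{1-\delta}.$$

This gives the stated value of $d(\frac12)$, and $d(\frac13)>0.0977$. On $(0,\frac12]$, $b$ increases from $1$ to $\sqrt{2\log2}$, and $b\,\Phi'(b)$ decreases. Evaluating at the endpoints gives

$$\frac{0.2348}{1-\delta}\le d'(\delta)\le\frac{0.242}{1-\delta}.\tag{14}$$

Integrating and using $\delta\le-\log(1-\delta)\le2\delta\log2$ proves the first claim.

For the last claim, note that $-\log(1-\delta^2)/\{2\delta^2(1-\delta)\}$ is increasing and equals $\frac{27}4\log\frac98<0.796$ at $\delta=\frac13$. Thus

$$-\tfrac12\log(1-\delta^2)\le0.796\,\delta^2(1-\delta),\qquad0<\delta\le\tfrac13.\tag{15}$$

If $\delta_1\le\frac13$, then (6), (15) and Auxiliary Fact 4.2 give

$$\|\nu_\delta-\nu_0\|_{\rm TV}\le\tfrac12\{\exp(0.796/8)-1\}^{1/2}<0.162<d(\tfrac12).$$

It remains to treat $\delta_1=\frac12-\kappa$ with $0<\kappa<\frac16$. By (6),

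$$\sum_{i\ge2}\delta_i^2(1-\delta_i)\le\kappa\Big(\frac14+\frac\kappa2-\kappa^2\Big)\le\frac{11\kappa}{36}<\frac2{27}.$$

The function $\delta^2(1-\delta)$ increases on $(0,\frac12)$ and equals $\frac2{27}$ at $\frac13$, so $\delta_i<\frac13$ for $i\ge2$. Let $Y$ be the likelihood ratio of coordinates $2,\dots,r$, with $Y=1$ if $r=1$. Under $\nu_0$, $Y$ has mean one, and (15) gives

$$\operatorname{Var}(Y)\le\exp(0.796\cdot11\kappa/36)-1\le\kappa/4.\tag{16}$$

Here we used $\exp(x)-1\le1.021\,x$ for $0\le x\le0.041$.

Let $f$ and $f_0$ be the densities of $\mathcal N(0,1-\delta_1)$ and $\mathcal N(0,1)$, and define

$$\psi(s)=\int\{sf(x)-f_0(x)\}_+\,dx,\qquad s\ge0.$$

Then $\psi(1)=d(\delta_1)$ and $\|\nu_\delta-\nu_0\|_{\rm TV}=E\psi(Y)$. The function $\psi$ vanishes for $s\le s_0=\sqrt{1-\delta_1}$. For $s>s_0$,

$$\psi'(s)=2\Phi\Big(\sqrt{2\log(s/s_0)/\delta_1}\Big)-1.$$

This is a composition of increasing concave functions, so $\psi''$ is decreasing on $(s_0,\infty)$. Consequently,

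$$\psi'(s)^2=2\int_{s_0}^s\psi'(x)\psi''(x)\,dx\ge2\psi(s)\psi''(s),$$

which says that $\sqrt\psi$ is concave on $(s_0,\infty)$. Bounding $\sqrt\psi$ by its tangent at $1$ and squaring gives

$$\psi(s)\le\psi(1)+\psi'(1)(s-1)+\frac{\psi'(1)^2}{4\psi(1)}(s-1)^2.$$

The inequality also holds for $s\le s_0$, because its right side is a square.

We have $\psi'(1)\le2\Phi(\sqrt{2\log2})-1<0.761$ and $\psi(1)\ge d(\frac13)>0.0977$. Hence the coefficient of $(s-1)^2$ is less than $\frac32$, and (16) yields

$$\|\nu_\delta-\nu_0\|_{\rm TV}\le d(\delta_1)+\tfrac38\kappa.$$

On the other hand, (14) and concavity of the logarithm give

$$d(\tfrac12)-d(\delta_1)\ge0.2348\log(1+2\kappa)\ge0.2348\cdot6\kappa\log\tfrac43>0.4\,\kappa.$$

The last two displays prove the claim. □

**Proof of Lemma 4.6.** For a vector $x$ with $x^\beta=0$, let $|x|_c^2=\sum_{i=1}^nx_i^2/c_i$. Minimizing a quadratic in $\lambda$ gives

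$$\min_\lambda|m-\lambda M\mathbf e|_c^2=\gamma.\tag{17}$$

Let $v$ satisfy $(Mv)^\beta=0$. Summing the inequalities $(Mv)_i^2/c_i\ge2v_i(Mv)_i-c_iv_i^2$ over $i\le n$ and using (3), we get

$$|Mv|_c^2\ge v'\Omega v+v'(\Lambda+mm')v-\sum_{i=1}^nc_iv_i^2.$$

Let $\bar v$ be the average of $v_1,\dots,v_n$. We have $(Nv)^\beta=0$ and, for $i\le n$,

$$(Nv)_i=\tau\sum_{i<j\le n}g_{ij}v_j+w\{\bar v-(Xv^\beta)_i\}.$$

The coefficients $\tau g_{ij}$ and $w$ in this expression sum to $c_i$. The Cauchy–Schwarz inequality and $X'\mathbf 1=0$ therefore give

$$|Nv|_c^2\le\tau\sum_{i<j\le n}g_{ij}v_j^2+nw\bar v^2+w\|Xv^\beta\|^2=v'(\Lambda+mm')v-\sum_{i=1}^nc_iv_i^2.$$

Combining the two bounds,

$$v'\Omega v\le|Mv|_c^2-|Nv|_c^2.\tag{18}$$

Take the minimizing $\lambda$ in (17), and define $v^{(k)}$ by $Mv^{(1)}=m-\lambda M\mathbf e$ and $Mv^{(k+1)}=Nv^{(k)}$. Each $Mv^{(k)}$ has zero $\beta$ block. Since $\Pi\mathbf e=A\mathbf e=0$, induction gives $\Pi v^{(k)}=u_k$. Thus (18) telescopes to

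$$\operatorname{tr}\Delta=\sum_{k\ge1}u_k'\Omega u_k\le\gamma.$$

For the lower bounds, $u_1$ differs from $M^{-1}m$ by a multiple of $\mathbf e$. Hence (17) and $c_i\ge w$ give $\|Mu_1\|^2\ge w\gamma>0$. In particular, $u_1$ is a nonzero vector in $\mathbf e^\perp$, so $\operatorname{tr}\Delta>0$. If $p=0$, then

$$\delta_1\ge u_1'\Omega u_1\ge w\|u_1\|^2\ge w^2\gamma/\|M\|^2.$$

In that case the absolute row and column sums of $M$, and hence its operator norm, are at most $w+2\tau\max_ih_i$. □

**Proof of Lemma 4.7.** Here $n=J^3+J^2$. Define $v^{(1)}=M^{-1}\mathbf 1$ and $v^{(k+1)}=M^{-1}Nv^{(k)}$, so that $u_k=n^{-1/2}Pv^{(k)}$. Put $v^{(0)}=0$ and $\alpha_0=1$, and for $k\ge1$ let $\alpha_k$ be the average of the entries of $v^{(k)}$. For $k\ge1$,

$$(1+\tau h_i)v_i^{(k)}=\alpha_{k-1}+\tau\sum_{j<i}g_{ij}v_j^{(k)}+\tau\sum_{j>i}g_{ij}v_j^{(k-1)}.\tag{19}$$

By induction, all entries lie in $[0,1]$. Below, implied constants depend on $\tau$ and the iteration indices, but not on the numbering.

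Call the vertices of the complete graph *central*, and let $b_k$ be the largest central entry of $v^{(k)}$. A central vertex $i$ has $h_i\ge J^2$, so (19) gives

$$v_i^{(k)}\le b_{k-1}+\frac{1+\tau J}{\tau J^2}+\frac1{J^2}\sum_{j<i,\ j\text{ central}}v_j^{(k)}.$$

Induction along the central vertices, together with $(1+J^{-2})^{J^2}<3$, yields

$$b_k\le3\Big(b_{k-1}+\frac{1+\tau J}{\tau J^2}\Big).$$

Since $b_0=0$, we have $b_k=O(1/J)$. At a leaf, (19) now reads $(1+\tau)v_i^{(k)}=\alpha_{k-1}+O(1/J)$. The leaves make up a fraction $1-O(1/J)$ of the vertices. By induction on $k$, both $\alpha_k$ and every leaf entry of $v^{(k)}$ equal $(1+\tau)^{-k}+O(1/J)$.

Consider

$$u_j'\Omega u_k=n^{-1}(v^{(j)})'(\tau H+P)v^{(k)}.$$

The term involving $P$ is $O(1/J)$. The edges between central vertices contribute $O(J^4J^{-2}/n)=O(1/J)$. The $J^3$ edges at the leaves contribute $\tau(1+\tau)^{-j-k}+O(1/J)$. Therefore, with $x=\Omega^{1/2}u_1/\|\Omega^{1/2}u_1\|$,

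$$x'\Omega^{1/2}u_k\to\sqrt\tau\,(1+\tau)^{-k}\qquad\text{for each }k.$$

The limiting sequence has squared $\ell^2$ norm $1/(2+\tau)$. Since $a\to1/(1+\tau)$, Lemma 4.2 gives

$$\sum_{k\ge1}(x'\Omega^{1/2}u_k)^2=x'\Delta x\le\delta_1\le\frac a{1+a}\to\frac1{2+\tau}.$$

By Fatou's lemma, both $x'\Delta x$ and $\delta_1$ converge to $1/(2+\tau)$. Coordinatewise convergence together with convergence of the norms gives convergence in $\ell^2$. □
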